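# Linearly Separable Features in Random ReLU Layers: The Critical Width Is Given by a Parisi Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** One nonlinear layer with random weights can make a union of low-dimensional subspaces linearly separable. Xu, Yaras, Wang and Qu proved this for the quadratic activation at width $O(r^3\log r)$, where $r$ is the dimension of the subspaces. They left open the ReLU activation and the width needed by the best linear classifier. We settle both questions as $r\to\infty$. For ReLU and a broad class of Lipschitz activations, separability has a sharp threshold at a width $D_*$ of order $r^2$. Above it, one hyperplane classifies every data point correctly. Below it, no hyperplane does. The threshold is the expected value of an explicit convex program built from the Parisi formula for a spherical spin glass. For ReLU and two orthogonal subspaces, $D_*/r^2$ converges to a constant between $1.85$ and $2.22$.

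## 1 Introduction

Linear probes show that classes become easier to separate as data pass through the first layers of a network [5]. A basic question is how many neurons this takes when the data have low intrinsic dimension. Three lines of work bear on it, and Section 4 discusses further connections.

**Sufficient widths for random ReLU layers.** Bounded classes at positive distance are separated by two random ReLU layers [2], or by one [3]. On a union of subspaces, the widths in these results are exponential in the intrinsic dimension. Liu and Yang [4] obtain two-layer bounds for finite unions of convex cells, with a prefactor exponential in the number of cells.

**Unions of subspaces.** The closest work is by Xu, Yaras, Wang and Qu [1]. They show that $O(r^3\log r/\sin^2\theta_{\min})$ quadratic neurons separate two $r$-dimensional subspaces with smallest principal angle $\theta_{\min}$. Their proof analyzes one hand-picked classifier. Their experiments display a phase transition and suggest that ReLU behaves similarly.

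**Sharp thresholds for random convex programs.** Thresholds for Gaussian constraints are governed by the statistical dimension [6]. This was recently extended to the quadratic constraints of the ellipsoid fitting problem [7–10]. There, positivity is a condition on eigenvalues. For a ReLU layer, it is a condition on the global extremum of a nonconvex random function, and the classifier is chosen after the weights are seen.

### 1.1 Our Contributions

Our main result is the following.

> *A random ReLU layer makes a union of $r$-dimensional subspaces linearly separable at a sharp critical width of order $r^2$, which is given by an explicit variational formula.*

The theorem covers any fixed number of uniformly independent subspaces, as well as activations such as leaky ReLU, ELU and GELU. It determines the dependence on the principal angles. It also shows that $7.1r^2$ ReLU neurons make any fixed number of nearly orthogonal subspaces one-vs.-all separable.

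### 1.2 Notation and Paper Organization

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the $L^2$ norm of a function under the standard Gaussian measure. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Eigenvalues $\lambda_i$ are in decreasing order, and $P_F$ is the orthogonal projection onto a subspace $F$.

Limits are taken as $r\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may depend on fixed parameters. They never depend on $r$ or on a parameter chosen later.

**Organization.** Section 2 sets up the problem and defines $D_*$. Section 3 states the results and outlines the proof. Sections 4 and 5 discuss related work and open questions. Full proofs are in Appendices A–C.

## 2 Preliminaries

### 2.1 Assumptions on Input Data

Let $\mathcal S_1,\dots,\mathcal S_K\subset\mathbb R^d$ be $r$-dimensional subspaces with orthonormal bases $U_k\in\mathbb R^{d\times r}$ and labels $y_k\in\{\pm1\}$. Let $\mathcal X$ be the set of unit vectors in their union, and let $y(x)$ be the label of $x\in\mathcal X$.

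**Assumption 1.** The number $K$ is fixed and both labels occur. The matrix $U=[U_1\ \cdots\ U_K]$ satisfies $U^\top U\succeq c_0I$ for a fixed $c_0>0$.

For $K=2$, this says that $\theta_{\min}$ stays away from zero. The ambient dimension $d\ge Kr$ is arbitrary.

### 2.2 Linear Separability via a Random Layer

Let $W\in\mathbb R^{D\times d}$ have rows $w_1,\dots,w_D$.

**Problem 1.** For which widths $D$ are there $v\in\mathbb R^D$ and $t\in\mathbb R$ such that
$$y(x)\big(v^\top\sigma(Wx)+t\big)>0\qquad\text{for all }x\in\mathcal X\,?\tag{1}$$

For ReLU and $t=0$, homogeneity extends (1) to all nonzero points of the subspaces. This is the problem posed in [1].

Let $a_0,a_1,\dots$ be the coefficients of $\sigma$ in the orthonormal Hermite basis.

**Assumption 2.** The entries of $W$ are iid standard Gaussian. The activation $\sigma$ is a fixed Lipschitz function with $a_0\ne0$ and $a_2\ne0$.

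**Examples.** The assumption holds for ReLU, leaky ReLU, ELU, GELU, SiLU and softplus, because their even parts are nonnegative and increase on $[0,\infty)$. The quadratic activation is not Lipschitz and is not treated here.

### 2.3 The Critical Width

The activation enters only through
$$\xi(t)=a_2^{-2}\sum_{p\ge3}a_p^2t^p .$$
Assumption 2 implies $0<\xi'(1)<\infty$. For ReLU,
$$\xi(t)=2\big(\sqrt{1-t^2}+t\arcsin t-1\big)-t^2 .$$

**Definition 2.1 (Parisi functional).** Let $\mathcal B$ be the set of convex, nondecreasing, Lipschitz functions on $[0,\xi'(1)]$. For a symmetric $r\times r$ matrix $A$, put
$$\mathcal P(A)=\inf_{b\in\mathcal B,\ b(0)>\lambda_1(A)}\left\{\int_0^1b(\xi'(t))\,dt+\frac1{4r}\int_0^{\xi'(1)}\operatorname{Tr}\,(b(u)I-A)^{-1}du\right\}.\tag{2}$$
Write $E_\sigma=\mathcal P(0)$. This number does not depend on $r$.

**Definition 2.2 (Critical width).** Let $\sqrt r\,Z$ be a standard Gaussian vector in the space of symmetric $d\times d$ matrices with the Frobenius inner product. Define
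$$\mathcal C=\Big\{Q=Q^\top:\ \exists\,t\in\mathbb R\text{ such that }\mathcal P\big(y_k(U_k^\top QU_k-tI)\big)\le0\text{ for all }k\Big\},$$
$$D_*=r\,\mathbb E\min_{Q\in\mathcal C}\|Z-Q\|_F^2 .\tag{3}$$

## 3 Theoretical Results

### 3.1 Main Result: A Sharp Threshold

**Theorem 3.1.** *Under Assumptions 1 and 2, $cr^2\le D_*\le Cr^2$. For every fixed $\varepsilon\in(0,1)$:*

1. *If $D\ge(1+\varepsilon)D_*$, then w.h.p. (1) has a solution with $t=0$.*
2. *If $D\le(1-\varepsilon)D_*$, then w.h.p. (1) has no solution.*

**Network width.** Part 2 places no restriction on the norm or margin of the classifier. It therefore applies to every way of training the output layer.

### 3.2 Principal Angles and Multiple Subspaces

**Corollary 3.2.** *If $K=2$ and the principal angles are $\theta_1,\dots,\theta_r$, then*
$$\frac{2E_\sigma^2\,r^3}{\sum_\ell\sin^2\theta_\ell}\ \le\ D_*\ \le\ 2E_\sigma^2\,r\sum_\ell\frac1{\sin^2\theta_\ell}+r(r+1).$$
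*For ReLU, $0.753<E_\sigma<0.778$.*

When all angles equal $\theta$, the critical width is within $r(r+1)$ of $2E_\sigma^2r^2/\sin^2\theta$. Thus the factor $1/\sin^2\theta$ is unavoidable for these activations.

For nearly orthogonal subspaces, (3) reduces to a problem on the real line. Let $\omega(ds)=\pi^{-1}\sqrt{2-s^2}\,ds$ be the semicircle law. For $\lambda\in L^2(\omega)$ bounded above, define $\mathcal P(\lambda)$ as in (2), with $b(0)>\operatorname{ess\,sup}\lambda$ and the normalized trace replaced by $\int(b(u)-\lambda)^{-1}d\omega$. Put
$$J(t)=\inf\Big\{\int(\lambda(s)-s)^2\,\omega(ds):\ \mathcal P(\lambda)\le t\Big\}.$$

**Corollary 3.3.** *Suppose $\|U^\top U-I\|\to0$, and let $K_\pm$ be the number of subspaces with label $\pm1$. Then*
$$\frac{D_*}{r^2}\longrightarrow\kappa=\inf_{t\in\mathbb R}\big[K_+J(t)+K_-J(-t)\big].$$
*For ReLU, $1.85<\kappa<2.22$ when $K=2$, and $\kappa<7.1$ whenever $K_+=1$.*

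The hypothesis holds w.h.p. for independent uniformly random subspaces with $d/r\to\infty$. The last bound does not depend on $K$, whereas the one-vs.-all bound of [1] is cubic in $K$.

### 3.3 Proof Sketches

**Where the formula comes from.** For a typical unit vector $v$, the nonaffine part of $x\mapsto v^\top\sigma(Wx)$ resembles
$$\sqrt r\,x^\top Zx+H(x),$$
where $H$ is a spherical spin glass with covariance $\xi(\langle x,x'\rangle)$. Optimizing $v$ acts like a shift of length $\sqrt D$ in the Gaussian coefficients of this function. Moving $Z$ to $Q$ uses length $\sqrt r\|Z-Q\|_F$. The quantity $\sqrt r\,\mathcal P(A)$ controls the maximum of $\sqrt r\,x^\top Ax+H(x)$. So $Q\in\mathcal C$ says that the shifted function separates the classes.

**Why only the quadratic part moves.** One must rule out shifting $H$, or aligning $Q$ with the peaks of $H$. We construct a probability measure on near-maximizers of $H$ with a prescribed second moment and very small higher moments (Lemma A.4). Neither strategy helps against this measure. The construction rests on a disorder chaos estimate at scale $r^{-1/2}$ (Lemma A.3).

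**From the Gaussian model to the network.** Proposition A.5 extends Gordon's inequality to the network. It can fail for a few data directions, on which we condition. It can also fail for classifiers with a few large coordinates, which we treat according to their dominant scale.

## 4 Related Works

**Gaussian equivalence.** Conditioning on a low-dimensional non-Gaussian component comes from [11]. Misiakiewicz and Wen [8] use this idea for ellipsoid fitting, together with a head–tail splitting of a dual vector. Appendix B shares this broad plan, although the estimates for nonpolynomial features are different. Our interpolation uses Stein kernels in the manner of Nourdin, Peccati and Viens [18] and Peccati and Turchi [19].

**Spin glasses.** Our one deep external input is the multi-species Parisi formula of Bates and Sohn [12]. The constant $E_\sigma$ is the ground-state energy studied by Chen and Sen [13]. Lemma A.3 iterates two known devices: Latała's interpolation [15] and Chatterjee's log-convexity argument [14]. The use of many nearly orthogonal replicas to improve concentration is due to Subag [16]. Huang and Sellke [17] use it to obtain lower tails of speed $r^2$. Our union bound needs a strictly faster speed.

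## 5 Conclusion

We located the width at which a random ReLU layer makes a union of subspaces linearly separable. It is quadratic in the intrinsic dimension, and a spin glass determines its leading constant.

**Future work.** The theorem is asymptotic and does not give the size of the transition window. It concerns the existence of a classifier, and efficient algorithms may need more neurons. Curved data manifolds and deeper networks also remain open.

## Appendix A. Supporting Results

Rescale $\sigma$ so that $a_2=1$. Replacing $\mathbb R^d$ by the span of the subspaces changes neither Problem 1 nor $D_*$. So we assume $d=Kr$, and then $U$ is invertible.

We freely use Gaussian concentration, hypercontractivity, symmetrization and contraction [21]. We use Dudley's bound in the following form. Suppose a centered process on the unit sphere of $\mathbb R^p$ satisfies $\|X_x-X_{x'}\|_{\psi_2}\le L\|x-x'\|$. Then, for $0<\delta\le1$,
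$$\mathbb E\sup_{\|x-x'\|\le\delta}|X_x-X_{x'}|\le CL\sqrt{p\delta}.\tag{4}$$
If also $\|X_x\|_{\psi_2}\le L\delta$ for all $x$, the same bound holds for $\mathbb E\sup_x|X_x|$.

### A.1 Duality for the Critical Width

The expression in (2) is jointly convex in $(b,A)$, so $\mathcal P$ is convex. It is also orthogonally invariant and nondecreasing in the semidefinite order, with
$$\mathcal P(A+tI)=\mathcal P(A)+t,\qquad \mathcal P(A)\ge\lambda_1(A).$$
Averaging over rotations gives $\mathcal P(A)\ge E_\sigma+\operatorname{Tr}A/r$. Substituting $u=\xi'(t)$ and using the AM–GM inequality gives $E_\sigma\ge\int_0^1\sqrt{\xi''}>0$.

The subgradients of $\mathcal P$ are *density matrices*, that is, positive semidefinite matrices of trace one. For a density matrix $\Sigma$, put
$$\mathcal G(\Sigma)=\inf_A\{\mathcal P(A)-\langle A,\Sigma\rangle\}.$$
This function is concave and orthogonally invariant, and $0\le\mathcal G\le E_\sigma=\mathcal G(I/r)$.

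Given a probability vector $(p_k)$ and density matrices $\Sigma_k$, define
$$\Delta=\sum_ky_kp_kU_k\Sigma_kU_k^\top,\qquad\mathcal V=\langle Z,\Delta\rangle+\sum_kp_k\mathcal G(\Sigma_k).$$
Let $Q_0=U^{-\top}\operatorname{diag}(y_kI)U^{-1}$. By Assumption 1,
$$\|Q_0\|\le C,\qquad\langle Q_0,\Delta\rangle=1,\qquad r^{-1/2}\le\sum_kp_k\|\Sigma_k\|_F\le C\|\Delta\|_F.\tag{5}$$
Call $(p_k,\Sigma_k)$ a *certificate* if $\sum_ky_kp_k=0$. The definitions give, for every certificate,
$$\langle Z-Q,\Delta\rangle\ge\mathcal V\qquad\text{for all }Q\in\mathcal C.\tag{6}$$

A *type* is a probability vector $\rho=(\rho_1,\dots,\rho_m)$ with positive entries. Let $\Pi_1,\dots,\Pi_m$ be orthogonal projections summing to $I_r$, with nonincreasing ranks $r_s\in\{\lceil r/m\rceil,\lfloor r/m\rfloor\}$. Put
$$\Sigma_\rho=\sum_s\frac{\rho_s}{r_s}\Pi_s,\qquad T_\rho=\{x\in\mathbb R^r:\|\Pi_sx\|^2=\rho_s\text{ for all }s\}.$$
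We call $\Sigma_\rho$ a matrix of type $\rho$. It is the covariance of the uniform measure on $T_\rho$.

**Lemma A.1.** *We have $D_*\asymp r^2$. Let $\hat Q$ be the point of $\mathcal C$ nearest to $Z$.*

*(a) For each $\varepsilon>0$ there is a finite set of types, independent of $r$, such that w.h.p. some certificate with matrices of these types satisfies*
$$\mathcal V\ge(1-\varepsilon)\sqrt{D_*/r}\,\|\Delta\|_F.$$

*(b) W.h.p., $\|Z-\hat Q\|_F=(1+o(1))\sqrt{D_*/r}$, and $\|P_F(Z-\hat Q)P_F\|_F=o(\sqrt r)$ uniformly over subspaces with $\dim F\le r^{2/5}$.*

*Proof.* Put $\delta=\|Z-\hat Q\|_F$. Since $-E_\sigma Q_0\in\mathcal C$, we have $\mathbb E\delta^2\le Cr$. Taking $\Sigma_k=I/r$ in (6) gives $\mathbb E\delta\ge E_\sigma\sqrt r$. Hence $D_*\asymp r^2$. Also $\operatorname{Var}\delta\le1/r$, which proves the first claim in (b). We may now assume $\|Z\|\le C$ and $\delta\asymp\sqrt r$.

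The constraints defining $\mathcal C$ hold strictly at $-(E_\sigma+1)Q_0$. The KKT conditions in $(Q,t)$ therefore give a certificate with equality in (6) at $\hat Q$, and with $Z-\hat Q$ a positive multiple of $\Delta$. Thus $\mathcal V=\delta\|\Delta\|_F$. Since $\mathcal V\le\|Z\|+E_\sigma$, (5) gives $\|\Delta\|_F\asymp r^{-1/2}$ and $\mathcal V\ge c$.

Let $t_j=\sum_kp_k\sum_{i\le j}\lambda_i(\Sigma_k)$. The sequence $t_j/j$ is nonincreasing, and Hardy's inequality with (5) gives $\sum_j(t_j/j)^2\le C/r$. Fix a large integer $h$ and split this sum into dyadic ranges. For some $m\in\{2,4,\dots,2^h\}$, the index $j=\lceil r/m\rceil$ satisfies
$$t_j^2/j\le C/(hr),\qquad\text{and so}\qquad t_j\le C/\sqrt h.$$

Average the ordered eigenvalues of each $\Sigma_k$ over $m$ consecutive blocks. This does not decrease $\mathcal G(\Sigma_k)$. The new matrix $\Delta'$ satisfies
$$\|\Delta'\|\le t_j/j,\qquad\|\Delta-\Delta'\|_*\le3t_j.$$
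In the second bound, the first block contributes at most $2t_j$, and the others contribute at most $t_j$ by telescoping. Hence $\mathcal V$ decreases by at most $C/\sqrt h$, while
$$\|\Delta'\|_F^2\le\|\Delta\|_F^2+2|\langle\Delta',\Delta-\Delta'\rangle|\le(1+C/h)\|\Delta\|_F^2.$$

Next replace each vector $\rho$ of block masses by a type $\rho'\ge(1-\eta)\rho$ from a finite grid. By concavity of $\mathcal G$, this lowers $\mathcal V$ by at most $C\eta$. It moves $\Delta'$ by at most $C\eta\sqrt{m/r}$ in Frobenius norm. Taking $h$ large and then $\eta$ small proves (a).

For the certificate in (a), inequality (6) shows that the unit vectors $(Z-\hat Q)/\delta$ and $\Delta/\|\Delta\|_F$ are within $\sqrt{2\varepsilon}+o(1)$ of each other. The second has operator norm $O(r^{-1/2})$. Since $\varepsilon$ is arbitrary, (b) follows. ∎

### A.2 Ground States with a Quadratic Potential

Let $H$ be the centered Gaussian process on the unit sphere of $\mathbb R^r$ with covariance $\xi(\langle x,x'\rangle)$. Its increments have variance at most $\xi'(1)\|x-x'\|^2$, so (4) applies.

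Fix a type $\rho$. Write $dx$ for the uniform probability measure on $T_\rho$, and let $\pi_H(dx)\propto e^{\beta\sqrt rH(x)}dx$ be the Gibbs measure. A ball of radius $\delta\le1$ in $T_\rho$ has measure at least $(\delta/3)^r$. So (4) and the Gibbs variational principle give
$$\mathbb E\max_{T_\rho}H-\varepsilon_\beta\sqrt r\ \le\ \frac{\mathbb E\log\int e^{\beta\sqrt rH}dx}{\beta\sqrt r}\ \le\ \mathbb E\int H\,d\pi_H\ \le\ \mathbb E\max_{T_\rho}H,\tag{7}$$
where $\varepsilon_\beta\to0$ as $\beta\to\infty$.

**Lemma A.2.** *(a) For each fixed type, $\mathbb E\max_{T_\rho}H\ge\sqrt r\,(\mathcal G(\Sigma_\rho)-o(1))$.*

*(b) Uniformly over symmetric matrices $A$,*
$$\mathbb E\max_{\|x\|=1}\big[\sqrt r\,x^\top Ax+H(x)\big]\le\sqrt r\,(\mathcal P(A)+o(1)).$$

*Proof.* For $b\in\mathcal B$ and $\ell_1,\dots,\ell_m<b(0)$, put
$$\mathcal Q(b,\ell)=\int_0^1b(\xi'(t))\,dt+\frac1{4m}\sum_s\int_0^{\xi'(1)}\frac{du}{b(u)-\ell_s}-\sum_s\rho_s\ell_s.$$
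We first show that
$$r^{-1/2}\,\mathbb E\max_{T_\rho}H\longrightarrow\inf\mathcal Q.\tag{8}$$

Suppose $\xi$ is a polynomial. On $T_\rho$ we have a multi-species spherical model with species proportions $1/m$ and mixture $\beta^2\xi(\sum_s\rho_sq_s)$. This mixture is convex on $[0,1]^m$, so the Parisi formula [12, Theorem 1.3] applies. Parametrize the overlap path in that formula by $t=\sum_s\rho_sq_s$. The formula then states that $r^{-1}\mathbb E\log\int e^{\beta\sqrt rH}dx$ converges to the infimum of
$$\frac1{2m}\sum_s\left[B_s-1-\log B_s+\int_0^1\frac{m\rho_s\beta^2\xi''(t)\,dt}{B_s-m\rho_s\beta^2\int_t^1\zeta\xi''}\right]-\frac{\beta^2}2\int_0^1t\,\zeta(t)\xi''(t)\,dt.$$
Here $\zeta$ ranges over distribution functions on $[0,1]$, and $B_s>m\rho_s\beta^2\int_0^1\zeta\xi''$.

Substitute
$$b(\xi'(t))=-\frac\beta2\int_t^1\zeta\xi'',\qquad\ell_s=-\frac{B_s}{2\beta m\rho_s}.$$
This produces all admissible pairs with $b'\le\beta/2$, up to a common shift of $b$ and $\ell$ that leaves $\mathcal Q$ unchanged. The expression above becomes
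$$\beta\,\mathcal Q(b,\ell)-\frac1{2m}\sum_s(1+\log B_s).$$
For a fixed pair, the last term is $O(\log\beta)$. For every pair, $\mathcal Q\ge\rho_s(b(0)-\ell_s)>0$, so $B_s\le C\beta(\beta+\mathcal Q)$. Divide by $\beta$, let $\beta\to\infty$, and use (7). This proves (8) for polynomials.

For general $\xi$, take a Taylor truncation $\xi_1$ and put $\delta=\xi'(1)-\xi_1'(1)$. Truncation changes the left side of (8) by at most $C\sqrt\delta$, by (4). It changes the right side by at most $2\sqrt\delta$. To see this, restrict $b$ in one direction, and use $b((u-\delta)_+)+\sqrt\delta$ in the other. Thus (8) holds in general.

Part (a) follows by testing the definition of $\mathcal G$ with $A=\sum_s\ell_s\Pi_s$.

For (b), shift $A$ so that $\lambda_1(A)=0$. Take $\varepsilon>0$ small and $m=\lceil\varepsilon^{-2}\rceil$. Split the spectrum into $m$ consecutive blocks, and let $\ell_s$ be the larger of $-1/\varepsilon$ and the top eigenvalue of block $s$. Then $A\preceq\sum_s\ell_s\Pi_s$. Comparing each block with its predecessor gives, uniformly in $z>0$,
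$$\frac1m\sum_s\frac1{z+\varepsilon-\ell_s}\le\frac1r\operatorname{Tr}(zI-A)^{-1}+2\varepsilon+o(1).$$
Use the pair $(b+\varepsilon,\ell)$ in (8). For each fixed type, this gives
$$\sum_s\rho_s\ell_s+r^{-1/2}\,\mathbb E\max_{T_\rho}H\le\mathcal P(A)+C\varepsilon+o(1).$$
Every unit vector lies within $\varepsilon^2$ of $T_\rho$ for one of finitely many types, independent of $A$ and $r$. Concentration and (4) now give (b). ∎

### A.3 Near-Ground States with Small Higher Moments

Fix $\rho$ and $\beta$. Let $H'$ be a copy of $H$ with correlation $q\in[0,1]$. Given both fields, draw $x\sim\pi_H$ and $x'\sim\pi_{H'}$ independently, and put $R=\langle x,x'\rangle$. Write $\mathbb E_q$ and $\mathbb P_q$ for the total expectation and probability.

**Lemma A.3.** *There are values $q<1$ arbitrarily close to $1$ for which $\mathbb E_q|R|^3=O(r^{-3/2})$.*

*Proof.* We use two inequalities. First, $\mathbb E_qR^{2j}$ is the expected inner product of $\int x^{\otimes2j}d\pi_H$ and $\int x^{\otimes2j}d\pi_{H'}$. By the Wiener chaos expansion, it is a power series in $q$ whose coefficients are nonnegative and sum to at most one. Hölder's inequality gives
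$$\mathbb E_sR^{2j}\le(\mathbb E_qR^{2j})^{3/4}\qquad\text{for }0\le s\le q^{3/4}.\tag{9}$$

Second, let $h\ge0$ be a nondecreasing function of $|R|$. Take two samples from each Gibbs measure, with cross overlaps $R_{ij}$. Gaussian interpolation gives
$$\frac d{ds}\mathbb E_sh(R)=\beta^2r\,\mathbb E_s\Big[h(R_{11})\big(\xi(R_{11})-\xi(R_{12})-\xi(R_{21})+\xi(R_{22})\big)\Big].$$
The four overlaps have the same law, and $|\xi(t)|\le\xi(1)|t|^3$. With $a=4\beta^2\xi(1)$, the rearrangement inequality yields
$$\frac d{ds}\mathbb E_sh(R)\le ar\,\mathbb E_s\big[h(R)|R|^3\big].\tag{10}$$

Call $q$ *good* if $\mathbb E_qe^{\lambda rR^2}=O(1)$ for some $\lambda>0$. At $q=0$ the points are independent and uniform on $T_\rho$, so $\mathbb E_0e^{\lambda_0rR^2}\le2$ for some $\lambda_0>0$. By (10), $\mathbb E_se^{(\lambda_0-as)rR^2}$ is nonincreasing while $as\le\lambda_0$. Hence some $q\in(0,1)$ is good.

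It remains to show that if $q$ is good, then so is $q^{3/4}$. Goodness gives $\mathbb E_qR^{2j}\le(Cj/r)^j$. Apply (9) and Markov's inequality with $j=\lfloor c\delta^{8/3}r\rfloor$. This gives
$$\mathbb P_s(|R|>\delta)\le3e^{-c\delta^{8/3}r}\qquad\text{for }s\le q^{3/4}.\tag{11}$$
Choose $\delta>0$ with $2a\delta\le\lambda_0$ and $2a\delta^3<c\delta^{8/3}$. Put
$$h_s(R)=\exp\big(a\delta(2-s)\,r\min(R^2,\delta^2)\big).$$
By (10) and (11),
$$\frac d{ds}\mathbb E_sh_s\le ar\,\mathbb E_s\big[h_s\cdot\big(|R|^3-\delta\min(R^2,\delta^2)\big)\big]\le ar\,e^{2a\delta^3r}\,\mathbb P_s(|R|>\delta)=o(1).$$
Thus $\mathbb E_sh_s\le3$ at $s=q^{3/4}$ for large $r$. This controls the region $|R|\le\delta$, and (11) controls its complement. So $q^{3/4}$ is good, with $\lambda=\min(a\delta,c\delta^{8/3})$. ∎

**Lemma A.4.** *Fix a type $\rho$ and $\varepsilon>0$. W.h.p. there is a probability measure $\nu$ on $T_\rho$ such that*
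$$\int H\,d\nu\ge\sqrt r\,(\mathcal G(\Sigma_\rho)-\varepsilon),\qquad\iint\xi(\langle x,x'\rangle)\,d\nu\,d\nu\le r^{-4/3},$$
$$\Big\|\int x\,d\nu\Big\|+\Big\|\int xx^\top d\nu-\Sigma_\rho\Big\|_F\le r^{-2}.$$

*Proof.* Let $\mathcal D$ be the set of probability measures on $T_\rho$ that satisfy the second inequality. It is convex and weakly compact, and it contains the uniform measure for large $r$.

Choose $\beta$ large and then $q$ close to one as in Lemma A.3. Let $H'$ have correlation $\sqrt q$ with $H$, and put $\bar\pi=\mathbb E[\pi_{H'}\mid H]$. Then
$$\mathbb E\int H\,d\bar\pi=\sqrt q\,\mathbb E\int H\,d\pi_H,\qquad\mathbb E\iint\xi\,d\bar\pi\,d\bar\pi=\mathbb E_q\xi(R)=O(r^{-3/2}).$$
So $\bar\pi\in\mathcal D$ w.h.p. On the complementary event, replace $\bar\pi$ by the uniform measure. By symmetry, the resulting random measure has uniform mean. By (7) and Lemma A.2(a), its expected energy is at least $\sqrt r(\mathcal G(\Sigma_\rho)-\varepsilon/2)$.

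It follows that for every deterministic vector $u$ and symmetric matrix $A$, the variable
$$\Psi(u,A)=\max_{\nu\in\mathcal D}\int\big[H(x)+\langle u,x\rangle+\langle A,xx^\top-\Sigma_\rho\rangle\big]\,d\nu$$
has mean at least $\sqrt r(\mathcal G(\Sigma_\rho)-\varepsilon/2)$. It is a supremum of Gaussians with variance at most $r^{-4/3}$. So it falls $\varepsilon\sqrt r/4$ below its mean with probability at most $e^{-cr^{7/3}}$.

The ball $\|u\|^2+\|A\|_F^2\le r^6$ has a $1$-net of size $e^{Cr^2\log r}$, and $\Psi$ is $3$-Lipschitz in $(u,A)$. Hence w.h.p. $\Psi\ge\sqrt r(\mathcal G(\Sigma_\rho)-\varepsilon)$ on the whole ball. By the minimax theorem, a single $\nu\in\mathcal D$ satisfies
$$\int H\,d\nu-r^3\Big(\Big\|\int x\,d\nu\Big\|^2+\Big\|\int xx^\top d\nu-\Sigma_\rho\Big\|_F^2\Big)^{1/2}\ge\sqrt r\,(\mathcal G(\Sigma_\rho)-\varepsilon).$$
Since $\max H\le C\sqrt r$ w.h.p., the claims follow. ∎

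### A.4 Gordon's Inequality for the Network

For a probability measure $\mu$ on $\mathcal X$, define
$$f_\mu(w)=\sqrt r\int y(x)\,\sigma(\langle w,x\rangle)\,d\mu,\qquad\Sigma_\mu=\int xx^\top d\mu,\qquad\Delta_\mu=\int y(x)\,xx^\top d\mu.$$
Call $\mu$ *balanced* if $\int y\,d\mu=0$. In that case $f_\mu$ is centered.

The degree-$p$ Hermite component of $f_\mu$ has norm $\sqrt r\,|a_p|\,\|\int y\,x^{\otimes p}d\mu\|_F$. For $p\ge2$, (5) gives
$$\Big\|\int y\,x^{\otimes p}d\mu\Big\|_F\le\|\Sigma_\mu\|_F\le C\|\Delta_\mu\|_F\le C\|f_\mu\|/\sqrt r.\tag{12}$$
By Cauchy–Schwarz,
$$\operatorname{Lip}(f_\mu)\le C\sqrt{r\|\Sigma_\mu\|}.\tag{13}$$

Let $G$ be the centered Gaussian process on Gaussian $L^2$ with $\mathbb E\,G(f)G(f')=\langle f,f'\rangle$. For unit vectors $x$, the Hermite decomposition reads
$$G\big(\sigma(\langle\cdot,x\rangle)\big)=a_0g_0+a_1\langle g_1,x\rangle+\sqrt r\,x^\top Zx+H(x).\tag{14}$$
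The four terms are independent, $g_0$ and $g_1$ are standard Gaussian, and $Z$ is as in Definition 2.2. The restriction of $H$ to each $\mathcal S_k$ is the process of Section A.2.

Fix an $r^{-2}$-net of each of the $K$ spheres. Let $\mathcal N$ be the set of empirical measures of $N=2\lceil r\log r\rceil$ net points. Then $\log|\mathcal N|\le Cr^2\log^2r$.

For a subspace $F\subset\mathbb R^d$, write $\bar f=\mathbb E[f\mid P_Fw]$ and $\tilde f=f-\bar f$. Finally, put
$$V_M=\{v\in[-M,M]^D:\|v\|^2=D\}.$$

**Proposition A.5.** *Fix $B$ and $M\ge1$. Suppose $D\asymp r^2$ and $\dim F\le r^{2/5}$. Let $\mathcal N'\subset\mathcal N$ be a nonempty set whose members satisfy*
$$\|f_\mu\|\le B,\qquad\|P_{F^\perp}\Sigma_\mu P_{F^\perp}\|\le Br^{-7/10}.$$
*The following hold uniformly in $F$ and $\mathcal N'$.*

*(a) There are constants $\varepsilon_M$, tending to zero as $M\to\infty$, such that*
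$$\mathbb E\min_{\mu\in\mathcal N'}\max_{v\in V_M}\sum_nv_nf_\mu(w_n)\ge\mathbb E\min_{\mu\in\mathcal N'}\big[(1-\varepsilon_M)D\|\tilde f_\mu\|-\sqrt D\,G(f_\mu)\big]-o(D).$$

*(b) If $F=\{0\}$ and every member of $\mathcal N'$ is balanced, then*
$$\mathbb E\min_{v\in V_M}\max_{\mu\in\mathcal N'}\sum_nv_nf_\mu(w_n)\ge\mathbb E\max_{\mu\in\mathcal N'}\big[\sqrt D\,G(f_\mu)-D\|f_\mu\|\big]-o(D).$$

*Proof.* **Smoothing.** Let $\sigma_\delta(t)=\mathbb E\sigma(\sqrt{1-\delta^2}\,t+\delta g)$, with $g$ standard Gaussian. This multiplies $a_p$ by $(1-\delta^2)^{p/2}$, and $|\sigma_\delta''|\le C/\delta$. The difference $\chi=\sigma-\sigma_\delta$ is $C$-Lipschitz, with $|\chi(t)|\le C\delta(1+|t|)$.

Define $\chi_\mu$ from $\chi$ as $f_\mu$ was defined from $\sigma$. By (12), $\sup_{\mathcal N'}\|\chi_\mu\|\to0$ as $\delta\to0$, uniformly in $r$. With independent signs $\epsilon_n$, symmetrization and contraction give
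$$\mathbb E\sup_{\mathcal N'}\sum_n|\chi_\mu(w_n)|\le D\sup_{\mathcal N'}\|\chi_\mu\|+2\sqrt r\,\mathbb E\sup_{\|x\|=1}\Big|\sum_n\epsilon_n\chi(\langle w_n,x\rangle)\Big|.$$
Apply (4) conditionally on $W$, with $L=C(\sqrt D+\|W\|)$. It bounds the last term by $CD\sqrt\delta$. Likewise $\mathbb E\sup|G(\chi_\mu)|\le Cr\sqrt\delta$. So it suffices to treat $\sigma_\delta$ for fixed $\delta$. From now on $f_\mu$ denotes the smoothed function.

**Discretization.** Replace $V_M$ by a $1$-net $V\subset V_M$ that is invariant under coordinate sign changes and has $\log|V|\le CD\log r$. This changes the left sides by $O(\sqrt{rD})=o(D)$.

**Stein kernels.** Write $P=P_{F^\perp}$. By (12), $\mathbb E\|\nabla f_\mu(w)\|^2\le C$ and $\|\Sigma_\mu\|\le Cr^{-1/2}$. Cauchy–Schwarz gives, for every $w$,
$$\|P\nabla^2f_\mu(w)\|\le C\sqrt{r\,\|P\Sigma_\mu P\|\,\|\Sigma_\mu\|}\le\tau:=Cr^{-1/10}.$$
With $w'$ an independent standard Gaussian vector, define
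$$S_\mu(w)=\int_0^1\mathbb E_{w'}\,P\nabla f_\mu\big(P_Fw+sPw+\sqrt{1-s^2}\,Pw'\big)\,ds,\qquad\Gamma_{\mu\mu'}=\langle S_\mu,P\nabla f_{\mu'}\rangle.$$
The Gaussian covariance identity on $F^\perp$ states that $\mathbb E[\tilde f_\mu\psi]=\mathbb E\langle S_\mu,P\nabla\psi\rangle$ for Lipschitz $\psi$. In particular, $\mathbb E\Gamma_{\mu\mu'}=\langle\tilde f_\mu,\tilde f_{\mu'}\rangle$.

We have $4\Gamma_{\mu\mu'}=\phi_+^2-\phi_-^2$, where $\phi_\pm(w)=\|S_\mu(w)\pm P\nabla f_{\mu'}(w)\|$. These functions are $2\tau$-Lipschitz and have bounded means. For each of them, $(\sum_n(\phi(w_n)-\mathbb E\phi)^2)^{1/2}$ is $2\tau$-Lipschitz in $W$ and has mean at most $2\tau\sqrt D$. The maximum over all $2|\mathcal N'|^2$ choices therefore has $L^2$ norm at most $C\tau\sqrt D\log r$. Expanding $\phi^2$ around $\mathbb E\phi$ gives
$$\mathbb E\max_{\mu,\mu'}\sum_n\big|\Gamma_{\mu\mu'}(w_n)-\mathbb E\Gamma_{\mu\mu'}\big|\le C\tau D\log r.\tag{15}$$

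**Interpolation.** For either order of the indices $\mu$ and $v$, approximate $\min_i\max_jX_{ij}$ by
$$\Phi(X)=-\frac1\beta\log\sum_i\Big(\sum_je^{\beta X_{ij}}\Big)^{-1}.$$
The error is at most $CD\log^2r/\beta$. The absolute values of the second derivatives of $\Phi$ sum to at most $4\beta$. With independent copies $G_n$ of $G$, put
$$X^t_{\mu v}=\sum_nv_n\Big(\bar f_\mu(w_n)+\sqrt t\,\tilde f_\mu(w_n)+\sqrt{1-t}\,G_n(\tilde f_\mu)\Big).$$
The covariance identity and Gaussian integration by parts give
$$\frac d{dt}\mathbb E\Phi(X^t)=\frac12\mathbb E\sum_{\mu,v,\mu',v'}\partial_{\mu v}\partial_{\mu'v'}\Phi(X^t)\sum_nv_nv_n'\big(\Gamma_{\mu\mu'}(w_n)-\mathbb E\Gamma_{\mu\mu'}\big).$$
Take $\beta=\log^3r$. By (15), the expected min–max values of $X^1$ and $X^0$ differ by $o(D)$.

**Gordon's inequality.** We use this form of [20]. Suppose two centered Gaussian arrays satisfy $\mathbb EY_{ij}Y_{i'j'}\ge\mathbb EY'_{ij}Y'_{i'j'}$, with equality when $i=i'$. Then, for all deterministic $m_{ij}$,
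$$\mathbb E\min_i\max_j(Y_{ij}+m_{ij})\ge\mathbb E\min_i\max_j(Y'_{ij}+m_{ij}).$$
Condition on $W$. With independent standard Gaussians $z\in\mathbb R$ and $g\in\mathbb R^D$, take
$$Y_{\mu v}=\sum_nv_nG_n(\tilde f_\mu)+\sqrt D\,\|\tilde f_\mu\|z,\qquad Y'_{\mu v}=\|\tilde f_\mu\|\langle g,v\rangle+\sqrt D\,G(\tilde f_\mu).$$
Their covariances differ by
$$\big(D-\langle v,v'\rangle\big)\big(\|\tilde f_\mu\|\|\tilde f_{\mu'}\|-\langle\tilde f_\mu,\tilde f_{\mu'}\rangle\big)\ge0,$$
which vanishes if $v=v'$ or $\mu=\mu'$. So the inequality applies in either order. The term containing $z$ costs $O(\sqrt D)$.

In case (b), $\bar f_\mu=0$, and the bound $\langle g,v\rangle\ge-\sqrt D\|g\|$ finishes the proof.

In case (a), choose $v\in V$ to maximize $\langle g,v\rangle$. Truncating and rescaling $g$ shows that $\mathbb E((1-\varepsilon_M)D-\langle g,v\rangle)_+=o(D)$. The signs of this $v$ are iid and independent of its magnitudes and of $W$.

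The conditional expectation of $\sigma(\langle w,x\rangle)$ given $P_Fw$ depends on $x$ only through $(P_Fx,\|Px\|)$. This is a unit vector in dimension $\dim F+1$. Hence (4) gives
$$\mathbb E\sup_\mu\Big|\sum_nv_n\bar f_\mu(w_n)\Big|+\sqrt D\,\mathbb E\sup_\mu|G(\bar f_\mu)|\le C\sqrt{rD(\dim F+1)}=o(D).$$
Since $G$ and $-G$ have the same law, (a) follows. ∎

## Appendix B. Proof of Theorem 3.1

Lemma A.1 gives $D_*\asymp r^2$. Adding neurons preserves separability. We may therefore take $D=\lceil(1+\varepsilon)D_*\rceil$ in part 1 and $D=\lfloor(1-\varepsilon)D_*\rfloor$ in part 2.

### B.1 Separability Above the Critical Width

**Step 1: reduction to bounded discrete obstructions.** Suppose (1) has no solution with $t=0$. Then the compact convex hull of $\{y(x)\sigma(Wx):x\in\mathcal X\}$ contains zero. So some $\mu$ satisfies $f_\mu(w_n)=0$ for all $n$.

Following Maurey, sample $N$ points from this measure and round them to the net. On the event $\|W\|\le Cr$, this produces some $\mu\in\mathcal N$ with
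$$\sum_nf_\mu(w_n)^2\le CrD/N=o(D).\tag{16}$$

We bound $\|f_\mu\|$ by Mendelson's small-ball method. Let $f=f_\mu$. By (12), there is a fixed $p$ such that the projection $u$ of $f$ onto degrees at most $p$ satisfies $\|f-u\|\le\|f\|/2$. Hypercontractivity gives $\|u\|_{L^4}\le3^{p/2}\|f\|$. Thus
$$\|f\|\le\tfrac14\|f\|+\tfrac12\|f\|+3^{p/2}\|f\|\,\mathbb P\big(|f|>\|f\|/4\big)^{1/4},$$
and so $\mathbb E|f|\ge c\|f\|$.

By symmetrization, contraction and (4), the variable $\sup_\mu\big(\mathbb E|f_\mu|-D^{-1}\sum_n|f_\mu(w_n)|\big)$ has mean at most $C$. It is $C\sqrt{r/D}$-Lipschitz in $W$. Hence there is a constant $B_0$ such that, w.h.p., (16) implies $\|f_\mu\|\le B_0$.

Now take any $\mu\in\mathcal N$ with $\|f_\mu\|\le B_0$. Round the top $\lfloor r^{2/5}\rfloor$ eigenvectors of $\Sigma_\mu$ to an $r^{-2}$-net of the unit sphere, and let $F$ be their span. By (12),
$$\|P_{F^\perp}\Sigma_\mu P_{F^\perp}\|\le Cr^{-7/10}.$$
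This splits these measures into at most $\exp(Cr^{7/5}\log r)$ deterministic classes $\mathcal N_F$. Proposition A.5 applies to each class.

**Step 2: the Gaussian bound.** Let $t$ witness $\hat Q\in\mathcal C$. Since $\mathcal P(A)\ge\operatorname{Tr}A/r$ and both labels occur, $|t|\le\|\hat Q\|_F/\sqrt r\le C$ w.h.p. The pair $(\hat Q,t)$ is independent of $H$. So Lemma A.2(b) and concentration give, w.h.p.,
$$y(x)\big[\sqrt r\,(x^\top\hat Qx-t)+H(x)\big]\le o(\sqrt r)\qquad\text{for all }x\in\mathcal X.$$

Let $\mu\in\mathcal N_F$. Since $a_0\neq0$, we have $|\int y\,d\mu|\le C/\sqrt r$. Degrees zero and one contribute $O(\sqrt r)$ to $G(f_\mu)$. By (14) and Lemma A.1(b), w.h.p. and uniformly in $\mu$,
$$G(f_\mu)\le r\langle Z-\hat Q,\Delta_\mu\rangle+o(r)\le\sqrt{rD_*}\,\|\Delta_\mu-P_F\Delta_\mu P_F\|_F+o(r).$$
The degree-two component of $\tilde f_\mu$ has norm $\sqrt r\,\|\Delta_\mu-P_F\Delta_\mu P_F\|_F$. Therefore
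$$G(f_\mu)\le\sqrt{D_*}\,\|\tilde f_\mu\|+o(r).\tag{17}$$
Also, (5) and (12) give $\langle Q_0,\Delta_\mu-P_F\Delta_\mu P_F\rangle=1-o(1)$. Hence $\|\tilde f_\mu\|\ge c$.

**Step 3: conclusion.** Choose $M$ so large that $(1-\varepsilon_M)\sqrt{1+\varepsilon}>1$. By (17), the minimum on the right of Proposition A.5(a) is w.h.p. at least $cD$. Its standard deviation is $O(\sqrt D)$, so its mean is also at least $cD$. Thus, uniformly in $F$,
$$\mathbb E\min_{\mu\in\mathcal N_F}\max_{v\in V_M}\sum_nv_nf_\mu(w_n)\ge cD.$$

By (12) and (13), this min–max is $Cr^{1/4}\sqrt D$-Lipschitz in $W$. It is therefore at least $cD/2$, except with probability $e^{-cr^{3/2}}$. Since $3/2>7/5$, w.h.p. this holds for all classes at once. By Cauchy–Schwarz, that excludes (16). ∎

### B.2 Non-Separability Below the Critical Width

We show that w.h.p. every $v\ne0$ admits a balanced $\mu$ with
$$\sum_nv_nf_\mu(w_n)>0.\tag{18}$$
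Applying this to $-v$ excludes (1) for every bias $t$. The vector $v=0$ cannot satisfy (1), because both labels occur.

**Step 1: an obstruction for the Gaussian model.** Take a certificate from Lemma A.1(a), with a small accuracy $\varepsilon'$. Conditionally on $Z$, apply Lemma A.4 to $\Sigma_k$ and the field $y_kH(U_k\,\cdot)$. Mix the resulting measures with weights $p_k$.

The mixture $\mu$ is balanced and has $\|\Sigma_\mu\|\le C/r$. Its components of degree at least three have total squared norm at most $r^{-1/3}$. Using (14), we get w.h.p.
$$\|f_\mu\|=\sqrt r\,\|\Delta\|_F+o(1)\ge c,\qquad G(f_\mu)\ge r(\mathcal V-\varepsilon')-o(r).$$

Sample $N/2$ points of each label from $\mu$ and round them to the net. Call the result $\mu_0$. Second moments and (4) give, w.h.p.,
$$\|f_{\mu_0}-f_\mu\|=o(1),\qquad|G(f_{\mu_0})-G(f_\mu)|=o(r).$$
Since $N\ge r\log r$, the matrix Chernoff inequality [22] gives $\|\Sigma_{\mu_0}\|\le L/r$ w.h.p., for a constant $L\ge3$. If $\varepsilon'$ is small enough, there is thus a constant $\gamma>0$ with
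$$G(f_{\mu_0})-\sqrt D\,\|f_{\mu_0}\|\ge4\gamma\sqrt D\qquad\text{w.h.p.}\tag{19}$$

Let $\mathcal M$ be the set of balanced measures with $\|\Sigma_\mu\|\le L/r$. By redefining $\mu_0$ on the exceptional event, we may assume it always lies in $\mathcal M\cap\mathcal N$. For $\mu\in\mathcal M$, the function $f_\mu$ is centered and $C$-Lipschitz by (13). In particular $\|f_\mu\|\le C$.

**Step 2: obstructions for small sets of neurons.** Put $\varphi(z)=\min(z,2z)$. For $1\le k\le r^2$ and $s\in\{\pm1\}$, we construct $\mu_{k,s}\in\mathcal M$, depending only on $w_1,\dots,w_k$, such that
$$\mathbb E\sum_{n\le k}\varphi\big(sf_{\mu_{k,s}}(w_n)\big)\ge k\big(c\,(r^2/k)^{1/4}-C\big).\tag{20}$$

Choose a subspace with label $s$, and let $z_n\in\mathbb R^r$ be the coordinates of $w_n$ in it. Let $A$ maximize $\sum_{n\le k}z_n^\top Az_n$ over symmetric traceless matrices with $\|A\|\le1$. Put $q_n=z_n^\top Az_n/r$.

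Let $S$ be the traceless part of $\sum_{n\le k}z_nz_n^\top$. Then $\mathbb E\|S\|\le C(r+\sqrt{kr})$. A second-moment calculation and hypercontractivity give $\mathbb E\|S\|_F\ge cr\sqrt k$. Testing with $S/\|S\|$ yields
$$\sqrt r\,\mathbb E\sum_{n\le k}q_n\ge\frac{(\mathbb E\|S\|_F)^2}{\sqrt r\,\mathbb E\|S\|}\ge\frac{ckr}{\sqrt r+\sqrt k}\ge ck\,(r^2/k)^{1/4}.$$
Let $A^{(n)}$ be the maximizer when the $n$th term is omitted. Optimality gives $z_n^\top Az_n\ge z_n^\top A^{(n)}z_n$. Since $A^{(n)}$ is independent of $z_n$, we obtain $\mathbb E(q_n)_-\le\sqrt{2/r}$.

Let $\Lambda(u)=\mathbb E\sigma(\sqrt u\,g)$, with $g$ standard Gaussian. This function is smooth near $1$, with $\Lambda'(1)=1/\sqrt2$. It also satisfies $|\Lambda(u)-\Lambda(1)|\le C|u-1|$. So for a small fixed $\alpha\in(0,1/2]$,
$$\Lambda(u+\alpha q)-\Lambda(1)\ge cq_+-Cq_--C|u-1|\qquad\text{whenever }|q|\le u.$$
For $|u-1|\le\alpha$ this is the mean value theorem. Otherwise it follows by enlarging $C$.

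Let $X\sim N(0,(I+\alpha A)/r)$ in the chosen subspace. Define $\mu_{k,s}$ as the equal mixture of the law of $X/\|X\|$ and the uniform measure on a sphere with label $-s$. Its second-moment matrix is at most $3I/r$, so it lies in $\mathcal M$.

We have $\mathbb E_X\sigma(\langle z_n,X\rangle)=\Lambda(\|z_n\|^2/r+\alpha q_n)$. Normalizing $X$ changes this by at most $C\|z_n\|/r$. The uniform component is handled in the same way, with $A=0$. Consequently
$$sf_{\mu_{k,s}}(w_n)\ge c\sqrt r\,(q_n)_+-\zeta_n,\qquad\text{where }\zeta_n\ge0\text{ and }\mathbb E\zeta_n\le C.$$
This proves (20).

**Step 3: controlling the other neurons.** For $I\subset\{1,\dots,D\}$, call $\mu\in\mathcal M$ *$I$-tame* if
$$\sum_{n\in I}f_\mu(w_n)^6\le C_1D.$$
For fixed $\mu\in\mathcal M$, the $\ell_6$ norm of $(f_\mu(w_n))_{n\le D}$ is $C$-Lipschitz in $W$ and has mean at most $CD^{1/6}$. If $C_1$ is large, $\mu$ fails to be tame on the full index set with probability at most $e^{-D^{1/3}}$.

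Regard the laws of $\mu_0$ and of all the $\mu_{k,s}$ as $2r^2+1$ deterministic distributions on $\mathcal M$. Let $\Omega_I$ be the event that each of them gives mass at most $r^{-10}$ to measures that are not $I$-tame. This event depends only on $(w_n)_{n\in I}$. By Markov's inequality, $\Omega_{\{1,\dots,D\}}$ holds w.h.p. It implies every $\Omega_I$.

We deduce that the following two statements hold w.h.p., for all sufficiently small fixed $\eta_0,\eta>0$ and every fixed $M$.

**(S)** *For every $I$ with $1\le|I|\le\eta_0D$ and every sign $s$, some $I^c$-tame $\mu$ satisfies*
$$\sum_{n\in I}\varphi(sf_\mu(w_n))\ge c\,|I|^{3/4}D^{1/4}.$$

**(F)** *For every $I$ with $|I|=\lceil\eta D\rceil$ and every $u\in[-M,M]^{I^c}$ with $\|u\|^2=|I^c|$, some $I$-tame $\mu$ satisfies*
$$\sum_{n\notin I}u_nf_\mu(w_n)\ge\gamma D.$$

*Proof of (S).* Fix $I$ and $s$, and put $k=|I|$. Condition on rows outside $I$ for which $\Omega_{I^c}$ holds. Let $\Psi$ be the positive part of the supremum of the displayed sum over $I^c$-tame measures.

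The measure of Step 2, built from the rows in $I$, is $I^c$-tame with conditional probability at least $1-r^{-10}$. The sum in (20) has $L^2$ norm at most $Ckr$. So for small $\eta_0$, the conditional mean of $\Psi$ is at least $ck^{3/4}D^{1/4}$.

Since $\Psi$ is $C\sqrt k$-Lipschitz in the rows in $I$, it falls below half this value with probability at most $e^{-c\sqrt{kD}}$. Finally, for small $\eta_0$,
$$\sum_{1\le k\le\eta_0D}2\,(eD/k)^k\,e^{-c\sqrt{kD}}\longrightarrow0.$$

*Proof of (F).* Fix $I$ and condition on rows in $I$ for which $\Omega_I$ holds. Apply Proposition A.5(b) to the remaining rows, with $\mathcal N'$ the set of $I$-tame members of $\mathcal M\cap\mathcal N$.

With probability $1-o(1)$, the measure $\mu_0$ lies in $\mathcal N'$ and satisfies (19). The Gaussian maximum has standard deviation $O(\sqrt D)$, so its mean is at least $2\gamma D-o(D)$.

The network min–max is $C\sqrt D$-Lipschitz. It is therefore at least $\gamma D$, except with probability $e^{-cD}$. Here $c$ does not depend on $\eta$ or $M$. For small $\eta$ there are at most $e^{cD/2}$ sets $I$, and a union bound proves (F).

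**Step 4: conclusion.** Let $v\ne0$, and let $v_1^*\ge v_2^*\ge\cdots$ be the magnitudes of its coordinates. Choose $k$ to maximize $k^{4/5}v_k^*$, and scale $v$ so that $v_k^*=1$. Then
$$v_j^*\le(k/j)^{4/5}\qquad\text{for all }j.\tag{21}$$

*Case $k\le\eta_0D$.* Coordinates with rank in $[k/2,k]$ have magnitude in $[1,2]$. A set $I$ of at least $k/4$ of them have a common sign $s$. On this set, $v_nf_\mu(w_n)\ge\varphi(sf_\mu(w_n))$. Take $\mu$ from (S). Hölder's inequality and (21) give
$$\sum_nv_nf_\mu(w_n)\ge ck^{3/4}D^{1/4}-(C_1D)^{1/6}\|v\|_{6/5}\ge ck^{3/4}D^{1/4}-Ck^{4/5}D^{1/5}.$$
This is positive if $\eta_0$ is small enough. Fix such an $\eta_0$.

*Case $k>\eta_0D$.* Take $\eta<\eta_0/3$, and let $I$ index the $\lceil\eta D\rceil$ largest coordinates. The remaining coordinates have magnitude at most $\eta^{-4/5}$ and squared norm at least $\eta_0D/2$. So $v_{I^c}=\lambda u$, where $\lambda\ge\sqrt{\eta_0/2}$ and $u$ is as in (F) with $M=\eta^{-4/5}\sqrt{2/\eta_0}$. Take $\mu$ from (F). Again by Hölder's inequality and (21),
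$$\sum_nv_nf_\mu(w_n)\ge\sqrt{\eta_0/2}\,\gamma D-(C_1D)^{1/6}\|v_I\|_{6/5}\ge\big(\sqrt{\eta_0/2}\,\gamma-C\eta^{1/30}\big)D.$$
This is positive if $\eta$ is small enough.

Both cases give (18), which completes the proof. ∎

## Appendix C. Proofs of the Corollaries

### C.1 Proof of Corollary 3.2

Take $y_1=1$ and $y_2=-1$. The certificate $p_k=1/2$, $\Sigma_k=I/r$ has
$$\mathbb E\mathcal V=E_\sigma,\qquad\|\Delta\|_F^2=\frac1{2r^2}\sum_\ell\sin^2\theta_\ell.$$
The lower bound follows from (6) and Jensen's inequality.

In terms of the principal vectors $u_\ell\in\mathcal S_1$ and $u_\ell'\in\mathcal S_2$,
$$Q_0=\sum_\ell\frac{u_\ell u_\ell^\top-u_\ell'u_\ell'^\top}{\sin^2\theta_\ell},\qquad\|Q_0\|_F^2=\sum_\ell\frac2{\sin^2\theta_\ell}.$$
Let $Z_0$ be the projection of $Z$ onto the span of the matrices $U_kAU_k^\top$ with $A$ symmetric. This span has dimension $r(r+1)$. The matrix $Z-Z_0-E_\sigma Q_0$ lies in $\mathcal C$, which gives the upper bound.

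For ReLU, $\xi(1)=\pi-3$, $\xi'(1)=\pi-2$ and $\xi''(t)=2((1-t^2)^{-1/2}-1)$. Hence
$$E_\sigma\ge\int_0^1\sqrt{\xi''}=2-\sqrt2\log(1+\sqrt2)>0.7535.$$
The test function $b(u)=\frac18+2u$ gives
$$E_\sigma\le\tfrac18+2(\pi-3)+\tfrac18\log\big(1+16(\pi-2)\big)<0.778.\qquad∎$$

### C.2 Proof of Corollary 3.3

The map $Q\mapsto U^\top QU$ distorts Frobenius distances by a factor $1+o(1)$, and only its diagonal blocks are constrained. With $Z_k=y_kU_k^\top ZU_k$, it follows that
$$\operatorname{dist}_F(Z,\mathcal C)^2=(1+o(1))\inf_t\sum_k\operatorname{dist}_F\big(Z_k,\{\mathcal P\le y_kt\}\big)^2.$$
By the Hoffman–Wielandt inequality, each distance is a distance between vectors of eigenvalues.

Split $\omega$ into $r$ intervals of equal mass, and identify these vectors with step functions. Averaging a function $\lambda$ over the intervals increases neither $\mathcal P(\lambda)$ nor its distance to a step function. So the $k$th distance, divided by $\sqrt r$, equals the $L^2(\omega)$ distance from the increasingly ordered spectrum of $Z_k$ to $\{\lambda:\mathcal P(\lambda)\le y_kt\}$.

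By Wigner's theorem, this spectrum converges in mean square to the identity function in $L^2(\omega)$. Distances to sets are $1$-Lipschitz, so the convergence is uniform in $t$. This proves the formula for $\kappa$. Since $J$ is convex, $\kappa=2J(0)$ when $K=2$.

**Upper bounds for ReLU.** The constant function $\lambda=t-E_\sigma$ gives $J(t)\le\frac12+(E_\sigma-t)^2$. Hence $2J(0)<2.22$.

For a constant $b>\sqrt2$, we have $\int(b-s)^{-1}\omega(ds)=b-\sqrt{b^2-2}$. The choice $b=\pi^{-1/2}+\sqrt\pi/2$ gives $\mathcal P(\mathrm{id})\le\sqrt\pi$, so $J(\sqrt\pi)=0$. When $K_+=1$, taking $t=-\sqrt\pi$ yields
$$\kappa\le\tfrac12+(0.778+\sqrt\pi)^2<7.1.$$

**Lower bound for ReLU.** Let $\phi(s)=1+s/\sqrt2$, a probability density with respect to $\omega$. The AM–GM inequality
$$\phi\,(b-\lambda)+\frac{\xi''}{4(b-\lambda)}\ge\sqrt{\phi\,\xi''}$$
gives $\mathcal P(\lambda)\ge\int\phi\lambda\,d\omega+\int\sqrt\phi\,d\omega\int_0^1\sqrt{\xi''}$. Direct integration gives
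$$\int s\phi\,d\omega=\frac1{2\sqrt2},\qquad\int\phi^2d\omega=\frac54,\qquad\int\sqrt\phi\,d\omega=\frac{32\sqrt2}{15\pi}.$$
If $\mathcal P(\lambda)\le0$, apply Cauchy–Schwarz to $\int\phi\,(s-\lambda)\,d\omega$. This yields
$$2J(0)\ge\frac85\left(\frac1{2\sqrt2}+\frac{32\sqrt2}{15\pi}\cdot0.7535\right)^2>1.85.\qquad∎$$
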